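# An Upper Bound Theorem for the Patterns of Discretized Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pure positive pattern of a dataset is an interval containing some positive observations and no negative ones. We determine how the largest possible number of prime patterns, and of strong spanned patterns, depends on the discretization of the data. Consider $n$ attributes, at most $\mu n$ negative observations and at most $t^n$ cells, where $t\ge2$ and $t^{k-1}\le\mu\le t^k$ for an integer $k\ge2$. Put
$$\Phi=\left(\mu\,t^{k(k-1)}\right)^{1/(k(k+1))}.$$
In every dimension $n$, both maxima lie between $\mu^{-4}(\Phi/3k)^{2n}$ and $(C_k\Phi\log t)^{2n}$, where $C_k$ depends only on $k$. When $\mu=t^k$, the logarithm can be removed. Both families can be generated in time equal to the upper bound times a polynomial in the size of the dataset. The same theorem bounds the number of irreducible components of a monomial ideal with bounded exponents and, for a fixed number of variables, its Betti numbers.

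## 1 Introduction

The *Logical Analysis of Data* (*LAD*) builds classification models from *patterns*, which are intervals containing observations of one class and avoiding those of the other [5]. Two families are of particular interest [13]. The *prime* patterns cannot be enlarged. The *strong spanned* patterns cover a maximal set of observations and are the smallest intervals doing so. Numerical attributes are usually *discretized* by cutpoints before any pattern is generated.

Alexe and Hammer [1] gave a consensus algorithm for generating all spanned patterns. They stressed that its cost per pattern does not grow with the number of cutpoints, whereas the generation of prime patterns becomes more expensive on finer grids. They obtain the strong spanned patterns by filtering the list of all spanned patterns. This leads to a basic question: how many prime patterns, and how many strong spanned patterns, can a dataset have at a given resolution?

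Two bounds are available. For a fixed number $n$ of attributes, $m$ points determine $O(m^n)$ maximal empty boxes, and this order is attained [11], [14]. This belongs to a circle of results related to McMullen's Upper Bound Theorem [15], which includes the bound of Bayer, Peeva and Sturmfels for monomial ideals [3]. It takes no account of the grid. On the other hand, a grid with $t$ values per attribute has at most $t^{2n}$ intervals, and patterns can be found by scanning the grid [2]. This takes no account of the number of observations. We know of no earlier result which, for fine grids, improves the leading exponent of the smaller of these two bounds.

The aim of this paper is to find the correct exponent. The bound $m^n$ turns out to be the first of an infinite sequence of inequalities, each of which is essentially sharp in its own range of resolutions. For example, let $n$ be a fixed multiple of 3 and $t=\sqrt m$. Both classical bounds then give $m^n$, while the true order is $m^{2n/3}$. Our inequalities do not require $n$ to be fixed: the error is a constant or logarithmic factor per attribute, in all dimensions.

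Several ingredients of the proof come from earlier work. Revealing variables in random order, so that some are forced by their predecessors, is the idea of the satisfiability coding lemma of Paturi, Pudlák and Zane [17]. Radhakrishnan [18] combined random orders with the chain rule for entropy. The exponent $k/(k+1)$ found below is also the optimal rate of a code with locality $k$ [12], and our extremal datasets extend the products of staircases in [11], [14]. For Boolean formulas, the logarithm of the clause density is known to act like the clause width, up to constant factors [6].

The difficulty here is that an observation which blocks a face of a pattern may involve all the attributes, each to a different precision. Which attributes matter also varies from pattern to pattern. We deal with this by an inequality resembling Shearer's [7], in which the covering sets are allowed to depend on the random point.

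Section 2 contains the definitions. The upper bound theorem is proved in Section 3, and Section 4 applies it to patterns and gives the matching construction. Section 5 treats the generation of patterns, and Section 6 treats monomial ideals.

## 2 Definitions and Notations

A *discretized dataset* consists of sets $\Omega^+$ and $\Omega^-$ of positive and negative observations in a grid $\prod_{j=1}^n\{1,\dots,t_j\}$. The grid has $\prod_j t_j$ *cells*. Our upper bounds remain valid if a cell contains observations of both signs.

An *interval* is a set $[v_1,w_1]\times\dots\times[v_n,w_n]$ of cells. A *pattern* will always mean a pure positive pattern, i.e., an interval containing at least one positive observation and no negative one. Negative patterns are symmetric. A pattern is

- *prime* if no other pattern contains it;
- *spanned* if it is the smallest interval containing its positive observations;
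- *strong* if no pattern covers a proper superset of its positive observations.

Every strong spanned pattern extends to a prime pattern covering the same observations, and it is determined by these observations. Hence there are at most as many strong spanned patterns as prime ones.

Logarithms are in base 2, $H$ denotes entropy, $e_i$ is the $i$-th unit vector, and $\mathbf 1$ is the all-ones vector.

Let $P$ be a set of points of a grid $G=\prod_{j=1}^D\{1,\dots,t_j\}$. A vector $x\in G$ is *free* if no $p\in P$ satisfies $p\le x$. To express patterns in these terms, take $D=2n$ and $t_{n+j}=t_j$, and represent an observation $\omega$ and an interval $\prod_j[v_j,w_j]$ by
$$\hat\omega=(\omega_1,\dots,\omega_n,\ t_1+1-\omega_1,\dots,t_n+1-\omega_n),$$
$$x=(w_1,\dots,w_n,\ t_1+1-v_1,\dots,t_n+1-v_n).$$
The interval contains $\omega$ if and only if $\hat\omega\le x$. Thus distinct prime patterns give distinct maximal free vectors for $P=\{\hat\omega:\omega\in\Omega^-\}$.

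We shall count a slightly more general object. A *system* of size $M$ on $G$ is a list $Q$ of $M$ vectors in $\prod_j\{0,\dots,t_j\}$, with repetitions allowed, together with sublists $Q_1,\dots,Q_D$. A vector $x\in G$ is a *corner* of the system if

(a) no entry of $Q$ is strictly smaller than $x$ in all coordinates;

(b) there are $D$ different entries $q^1\in Q_1,\dots,q^D\in Q_D$, called *witnesses*, such that $q^i_i=x_i$ and $q^i_j<x_j$ for all $j\ne i$.

**Lemma 1.** *The maximal free vectors of a set $P$ of $m$ points are corners of a system of size $m+D$.*

**Proof.** Let $Q=Q_1=\dots=Q_D$ consist of the vectors $p-\mathbf 1$ for $p\in P$ and the vectors $t_ie_i$ for $i=1,\dots,D$. Every free vector $x$ satisfies (a). Suppose that $x$ is maximal. If $x_i=t_i$, take $q^i=t_ie_i$. Otherwise some $p\in P$ satisfies $p\le x+e_i$, necessarily with $p_i=x_i+1$, and we take $q^i=p-\mathbf 1$. The witnesses are different, since $q^i$ agrees with $x$ in coordinate $i$ only. ■

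## 3 An Upper Bound Theorem on Grids

For an integer $b\ge2$, put
$$\psi(d)=\frac d{d+1}-\frac db\quad(d=0,\dots,b-1),\qquad \alpha_b=\max_d\psi(d).$$
Since $\psi(d)-\psi(d-1)=\frac1{d(d+1)}-\frac1b$, the maximum is attained twice if $b$ has the form $k(k+1)$, and once otherwise. In particular,
$$\alpha_{k(k+1)}=\frac{k-1}{k+1},\qquad \alpha_{(k+1)^2}=\frac{k^2}{(k+1)^2}.\tag{1}$$

**Theorem 1.** *For every integer $b\ge2$ there is a constant $A_b$ such that, for all $D$ and $t_1,\dots,t_D$, a system of size $M$ has at most*
$$A_b^{\,D}\left(\frac MD\right)^{D/b}\prod_{j=1}^D t_j^{\alpha_b}\Lambda_j$$
*corners. Here $\Lambda_j=2+\log t_j$ if $b$ has the form $k(k+1)$, and $\Lambda_j=1$ otherwise.*

**Proof.** We may assume that $D\ge b$. Indeed, place $b$ copies of the system on disjoint sets of coordinates, padding the vectors with zeros. Every $b$-tuple of corners is a corner of the new system, and the claimed bound is raised to the power $b$.

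*Step 1: Profiles.* Write the numbers on axis $j$ in binary with $\ell_j=\lfloor\log t_j\rfloor+1$ bits, the most significant bit first. Choose witnesses for each corner $x$, once and for all.

On axis $j$, sort the indices $i$ by decreasing length of the common prefix of $q^i_j$ and $x_j$. Let the first $b$ indices be $h_0(j),\dots,h_{b-1}(j)$, and let the corresponding lengths be $\lambda_{j,0},\dots,\lambda_{j,b-1}$. By (b),
$$h_0(j)=j,\qquad \ell_j=\lambda_{j,0}>\lambda_{j,1}\ge\dots\ge\lambda_{j,b-1}.$$
Put $\lambda_{j,b}=0$. For $d=0,\dots,b-1$, the *segment* $S_{j,d}$ consists of the bits of $x_j$ in positions $\lambda_{j,d+1}+1,\dots,\lambda_{j,d}$. Its length $\ell_{j,d}$ may be zero. Thus $x_j$ is the concatenation of $S_{j,b-1},\dots,S_{j,0}$.

The $d+1$ witnesses with indices $h_0(j),\dots,h_d(j)$ agree with $x_j$ on $S_{j,d}$ and on all the preceding bits. Also, for $d\ge1$, bit number $\lambda_{j,d}+1$ of $x_j$ equals 1, since a smaller number first differs from $x_j$ there.

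Join each $j$ by an edge to $h_1(j),\dots,h_{b-1}(j)$. Any $s$ vertices of this graph span at most $(b-1)s$ edges, so every subgraph has a vertex of degree at most $2b-2$. Hence the graph has a proper coloring $\chi$ with $2b-1$ colors. Choose one for each corner.

The *profile* of $x$ records, for every $j$, the lengths $\ell_{j,0},\dots,\ell_{j,b-1}$ and the colors $\chi(h_0(j)),\dots,\chi(h_{b-1}(j))$. It does not record the indices $h_d(j)$ themselves; this will make the constant independent of $D$.

Fix a profile shared by $N\ge1$ corners, and let $X$ be uniformly distributed on these corners. The segments of $X$ are random variables occupying fixed bit positions.

*Step 2: Forced segments.* Take an ordering of the colors. For $d\le b-2$, the *leader* of $S_{j,d}$ is the earliest of the colors $\chi(h_0(j)),\dots,\chi(h_d(j))$. We first reveal all the segments $S_{j,b-1}$. Then, for each color $c$ in turn, we reveal

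(i) the segments $S_{j,d}$ with leader $c$ and $\chi(j)\ne c$;

(ii) the segments $S_{j,d}$ with leader $c$ and $\chi(j)=c$.

Within each stage we proceed by decreasing $d$, and then by increasing $j$. This schedule depends only on the profile and on the ordering of the colors. It reveals each $X_j$ from its most significant segment to its least significant one.

We claim that the segments of stage (ii) are determined by those revealed before that stage. Let $\chi(i)=c$. For each $j\ne i$, let $r\ge1$ be the least index such that $S_{j,r}$ is revealed before stage (ii) of color $c$. Let $y_j$ consist of the first $\lambda_{j,r}$ bits of $X_j$, followed by a 1 and then by zeros. This number is already known, and it is the truncation of $X_j$ after $\lambda_{j,r}+1$ bits.

The common prefix of $q^i_j$ and $X_j$ has length at most $\lambda_{j,r}$. To see this, suppose first that $i=h_d(j)$ with $1\le d\le b-2$. Then $\chi(j)\ne c$, and the leader of $S_{j,d}$ is $c$ or an earlier color. So $S_{j,d}$ has been revealed, and $r\le d$. In every other case the common prefix has length at most $\lambda_{j,b-1}\le\lambda_{j,r}$.

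It follows that $q^i_j<y_j\le X_j$ for all $j\ne i$. Therefore
$$X_i=\min\{q_i:\ q\in Q_i,\ q_j<y_j\text{ for all }j\ne i\},$$
because $q^i$ attains the value $X_i$, and a smaller value would contradict (a). This proves the claim.

Now choose the ordering of the colors uniformly at random. Let $\gamma_{j,d}$ be the average, over the orderings, of the conditional entropy of $S_{j,d}$ given the segments preceding it in the schedule. For $d\le b-2$, the color $\chi(j)$ is the leader of $S_{j,d}$ with probability at least $1/(d+1)$. The chain rule and the claim give
$$\log N=\sum_{j,d}\gamma_{j,d},\qquad \gamma_{j,d}\le\frac d{d+1}\,\ell_{j,d}\quad(d\le b-2).\tag{2}$$

*Step 3: Shared segments.* We prove that
$$\sum_{j,d}(d+1)\gamma_{j,d}\le D\log\frac MD+D\,\frac{b(b+1)}2\log e.\tag{3}$$
It suffices to prove the corresponding inequality for each fixed ordering of the colors.

Let $Y_1,Y_2,\dots$ be the segments in the order of the schedule, read as integers; an empty segment has the value 0. Put
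$$f_u(z)=\Pr[Y_u=z\mid Y_1,\dots,Y_{u-1}],\qquad F_u(z)=\Pr[Y_u\le z\mid Y_1,\dots,Y_{u-1}],$$
and let $\rho_u=F_u(Y_u)/f_u(Y_u)\ge1$.

Fix an entry $q$ of $Q$. If $Y_u$ lies on axis $j$, let $q[u]$ be the integer formed by the bits of $q_j$ in the positions of $Y_u$. If $q_j$ and $X_j$ differ on a more significant segment, put $W_u(q)=1$. Otherwise put
$$W_u(q)=\begin{cases}0&\text{if }Y_u<q[u],\\ \rho_u&\text{if }Y_u=q[u],\\ 1&\text{if }Y_u>q[u].\end{cases}$$
Which definition applies is determined by $Y_1,\dots,Y_{u-1}$. Under the second definition, the conditional expectation of $W_u(q)$ is at most $F_u(q[u])+(1-F_u(q[u]))=1$. Consequently $W(q)=\prod_uW_u(q)$ satisfies
$$\mathbf E\,W(q)\le1\quad\text{for every entry }q\text{ of }Q.$$

Consider now the witnesses of $X$. Since $q^i\le X$, every factor of $W(q^i)$ is at least 1. If $Y_u=S_{j,d}$, write $d(u)=d$. By Step 1, at least $d(u)+1$ witnesses have their $u$-th factor equal to $\rho_u$. The witnesses are different entries of $Q$, so the inequality of the arithmetic and geometric means gives
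$$\sum_u(d(u)+1)\log\rho_u\le\sum_{i=1}^D\log W(q^i)\le D\log\Big(\frac1D\sum_{q\in Q}W(q)\Big).$$
By Jensen's inequality, the right-hand side has expectation at most $D\log(M/D)$.

For every $a\in[0,1]$ we have $\Pr[F_u(Y_u)\le a]\le a$, and therefore $\mathbf E\log(1/F_u(Y_u))\le\log e$. Hence
$$\mathbf E\log\rho_u\ge H(Y_u\mid Y_1,\dots,Y_{u-1})-\log e.$$
Since $\sum_u(d(u)+1)=Db(b+1)/2$, inequality (3) follows.

*Step 4: Summation.* Write
$$\gamma_{j,d}=\frac{d+1}b\,\gamma_{j,d}+\Big(1-\frac{d+1}b\Big)\gamma_{j,d}.$$
By (2), the second term is at most $\psi(d)\ell_{j,d}$ for $d\le b-2$. For $d=b-1$, both the second term and $\psi(d)$ vanish. Bounding the sum of the first terms by (3), we obtain
$$N\le e^{(b+1)D/2}\left(\frac MD\right)^{D/b}\prod_{j=1}^D2^{\sum_d\psi(d)\ell_{j,d}}.$$

It remains to sum over the profiles. On axis $j$ there are at most $(2b-1)^b$ choices of colors, and the lengths are nonnegative integers with sum $\ell_j$. Moreover,
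$$2^{\sum_d\psi(d)\ell_{j,d}}=2^{\alpha_b\ell_j}\prod_d2^{-(\alpha_b-\psi(d))\ell_{j,d}}.$$
For each $d$ with $\psi(d)<\alpha_b$, the sum over $\ell_{j,d}$ is bounded by a convergent geometric series depending only on $b$. If $\psi$ has one maximizer, the remaining length is determined. If it has two, there are at most $\ell_j+1\le2+\log t_j$ choices for the remaining lengths. Finally, $2^{\alpha_b\ell_j}\le2t_j^{\alpha_b}$. Multiplying over $j$ proves the theorem. ■

## 4 The Largest Number of Prime and Strong Spanned Patterns

For real numbers $\mu,t\ge2$, consider the datasets with $n$ attributes, at most $\mu n$ negative observations and at most $t^n$ cells. The attributes may have different numbers of values. Let $Prime(n,\mu,t)$ and $Strong(n,\mu,t)$ be the largest numbers of prime patterns and of strong spanned patterns, respectively, in such a dataset.

**Theorem 2.** *For every integer $k\ge1$ there is a constant $C_k$ such that the following statements hold for all $n$ and all $\mu,t\ge2$.*

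(i) *If $k\ge2$, $t^{k-1}\le\mu\le t^k$ and $\Phi=(\mu\,t^{k(k-1)})^{1/(k(k+1))}$, then*
$$\mu^{-4}\left(\frac\Phi{3k}\right)^{2n}\le Strong(n,\mu,t)\le Prime(n,\mu,t)\le(C_k\Phi\log t)^{2n}.$$

(ii) *If $\mu=t^k$, then*
$$Prime(n,\mu,t)\le\left(C_k\,t^{k/(k+1)}\right)^{2n}.$$
*If in addition $k+1$ divides $n$, then $Strong(n,\mu,t)\ge(t^{k/(k+1)}/3k)^{2n}$, and this many patterns occur with at most $t$ values per attribute.*

**Proof.** For the upper bounds we count the maximal free vectors. Apply Lemma 1 and Theorem 1 with $D=2n$. We have $M/D\le1+\mu/2\le\mu$, and the product of the $2n$ grid sizes is at most $t^{2n}$. By the inequality of the means,
$$\prod_{j=1}^{2n}(2+\log t_j)\le(2+\log t)^{2n}\le(3\log t)^{2n}.$$
In view of (1), the choice $b=k(k+1)$ gives the upper bound in (i), and $b=(k+1)^2$ gives the one in (ii).

For the lower bounds we divide the attributes into blocks. A *block of order $r$* has $r+1$ attributes. After a translation, each takes the values $-s,\dots,s$, where
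$$s=\lfloor(\mu^{1/r}-1)/2\rfloor,\qquad\text{so that}\qquad 2s+1\le\mu^{1/r}\le3(s+1).$$
Attributes belonging to no block take only the value 0.

The negative observations of a block are the vectors $p$ and $-p$, where $p$ vanishes outside the block, has entries in $\{0,\dots,s\}$, and has sum $s+1$. There are at most $2(s+1)^r\le(r+1)\mu$ of them, so the dataset has at most $\mu n$ negative observations. The positive observations are all the grid points with at most one nonzero coordinate. None of them is negative, and there are at most $\mu n$ of them.

An interval $\prod_j[-y_j,x_j]$ with $x,y\ge0$ is a pattern if and only if $\sum x_j\le s$ and $\sum y_j\le s$ in every block. It is spanned, because the endpoints of its intersections with the coordinate axes are positive observations. If all these inequalities are equalities, the pattern is prime. A pattern which is both prime and spanned is strong, since any pattern covering its positive observations contains it. Thus each block multiplies the number of strong spanned patterns obtained in this way by
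$$\binom{s+r}r^2\ge\left(\frac{\mu}{3^rr!}\right)^2.\tag{4}$$

For (ii), take $n/(k+1)$ blocks of order $k$, and use (4) together with $3^kk!\le(3k)^k$.

For (i), define $\theta\in[0,1]$ by
$$\frac{\log t}{\log\mu}=\frac\theta{k-1}+\frac{1-\theta}k.$$
Take $\lfloor\theta n/k\rfloor$ blocks of order $k-1$ and $\lfloor(1-\theta)n/(k+1)\rfloor$ blocks of order $k$. The number of cells is at most $\mu^{\theta n/(k-1)+(1-\theta)n/k}=t^n$. The total number $a$ of blocks satisfies
$$\frac nk\ge a\ge n\,\frac{k+\theta}{k(k+1)}-2=n\,\frac{\log\Phi}{\log\mu}-2.$$
By (4), there are at least $\mu^{2a}(3k)^{-2ka}\ge\mu^{-4}(\Phi/3k)^{2n}$ strong spanned patterns. ■

**Table 1** compares Theorem 2(ii) with the two classical bounds.

| $k$ | Values per attribute | $\min(m^n,t^{2n})$ | Largest number of patterns |
|---|---|---|---|
| 1 | $m$ | $m^n$ | $\Theta(m^n)$ |
| 2 | $m^{1/2}$ | $m^n$ | $\Theta(m^{2n/3})$ |
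| 3 | $m^{1/3}$ | $m^{2n/3}$ | $\Theta(m^{n/2})$ |
| 4 | $m^{1/4}$ | $m^{n/2}$ | $\Theta(m^{2n/5})$ |

Table 1. Prime and strong spanned patterns for $m$ negative observations, when $n$ is a fixed multiple of $k+1$

From now on, $B$ denotes the applicable upper bound of Theorem 2. As the proof shows, it bounds the number of all maximal free vectors.

*LAD* also uses intervals which contain a few observations of the wrong sign. The sampling argument of Clarkson and Shor [8] extends the bound to them.

**Corollary 1.** *Under the hypotheses of Theorem 2, at most $(e(1+\nu/2n))^{2n}B$ intervals are maximal among those containing at most $\nu$ negative observations.*

**Proof.** The case $\nu=0$ has been proved. For $\nu\ge1$, retain each negative observation independently with probability $\pi=2n/(2n+\nu)$. Consider one of the intervals in question. For each of its faces which is not on the boundary of the grid, choose a negative observation that enters when the face moves out by one step.

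Suppose that the chosen observations are retained and the negative observations inside the interval are discarded. Then the interval gives a maximal free vector of the sample. This event has probability at least $\pi^{2n}(1-\pi)^\nu\ge(\pi/e)^{2n}$. Every sample has at most $B$ maximal free vectors, so the result follows by taking expectations. ■

## 5 *SPLIT* – Generating the Prime and the Strong Spanned Patterns

The bound $B$ applies to every subset of the negative observations. It therefore also controls the intermediate lists of the classical procedure which inserts the observations one at a time, the analogue of Berge's method for transversals [4]. We combine this procedure with the input consensus test of [1].

**Algorithm *SPLIT***

1. **Initiate** the list $L$ with the single vector $(t_1,\dots,t_{2n})$.
2. **For** each $\omega\in\Omega^-$, replace every $x\in L$ satisfying $\hat\omega\le x$ by the vectors obtained by lowering one coordinate $x_i$ to $\hat\omega_i-1$, where $\hat\omega_i>1$. Delete duplicates, and delete the vectors which are not maximal free for the observations inserted so far.
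3. **Output** as prime patterns the members of $L$ which represent intervals containing a positive observation.
4. **For** each prime pattern, form the interval $I$ spanned by its positive observations. Output $I$, without repetitions, unless some positive observation outside $I$ spans a pattern together with $I$.

**Theorem 3.** *Let a dataset satisfy the hypotheses of Theorem 2 and have at most $m$ observations of each sign. Algorithm SPLIT generates all its prime patterns and all its strong spanned patterns with $O(m^2n^2B)$ arithmetic operations.*

**Proof.** We show by induction that $L$ consists of the maximal free vectors for the observations inserted so far. Let $y$ be maximal free after the insertion of $\omega$. Then $y\le x$ for some $x$ in the previous list. If $\hat\omega\not\le x$, then $x$ is still free, and $y=x$. Otherwise choose $i$ with $y_i<\hat\omega_i$. Lowering $x_i$ to $\hat\omega_i-1$ gives a free vector above $y$, which must equal $y$. This justifies Steps 2 and 3.

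Every strong spanned pattern occurs as an interval $I$ in Step 4. A spanned pattern $I$ fails to be strong exactly when some pattern contains $I$ and a further positive observation. This happens exactly when $I$ and that observation span a pattern, so Step 4 is correct.

The list has at most $B$ members after each insertion, and each insertion creates at most $2nB$ candidates. The maximality of a candidate $x$ is tested in $O(mn)$ operations, by finding the points $\hat\omega$ which exceed $x$ in exactly one coordinate, and there by exactly 1. Each coordinate takes at most $m+1$ values in the lists, so duplicates can be detected within the same bound using nested search trees. Steps 3 and 4 need $O(m^2n)$ operations for each member of the final list. ■

By Theorem 2, this running time is optimal in the worst case, up to a polynomial in $m$ and $n$ and a factor $(O_k(\log t))^{2n}$.

**Example.** Take $n=2$, $t_1=t_2=3$, $\Omega^-=\{(2,2)\}$ and $\Omega^+=\{(1,1),(3,1),(1,3)\}$.

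- Step 2 replaces $(3,3,3,3)$ by four vectors. They represent the prime patterns $[1,1]\times[1,3]$, $[1,3]\times[1,1]$, $[3,3]\times[1,3]$ and $[1,3]\times[3,3]$.
- In Step 4, the last two shrink to the points $(3,1)$ and $(1,3)$. Each of these spans a pattern together with $(1,1)$, so only the first two intervals are output as strong spanned patterns.

Theorem 3 also shows what can be gained by discretizing real-valued data on purpose.

**Corollary 2.** *Fix $n$ and $k$. Given at most $m$ observations of each sign in $\mathbf R^n$, one can generate, in $O(m^{2n/(k+1)+2})$ operations, a family of $O(m^{2n/(k+1)})$ pure spanned patterns with the following property. If a pure pattern covers more than $2nm^{1-1/k}$ positive observations, then a single member of the family covers all but at most $2nm^{1-1/k}$ of them.*

**Proof.** Let $\tau=\lceil m^{1/k}\rceil$. On each attribute, sort the positive observations and mark every $\lceil m/\tau\rceil$-th value. The marked values and the open gaps which they leave form at most $t=2\tau+1$ classes. Each gap contains at most $m/\tau$ positive observations. Apply Steps 1–3 of *SPLIT* to this discretization, and replace each prime pattern by the span of its positive observations in $\mathbf R^n$. The size and time bounds follow from Theorems 2(ii) and 3 with $\mu=t^k$.

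Given a pure pattern, shrink it to the classes which it contains completely. This removes parts of at most two gaps on each attribute, and hence at most $2nm/\tau$ positive observations. What remains is a pattern of the grid, and it lies in a prime one. ■

## 6 Monomial Ideals

Let $J$ be a nonzero proper monomial ideal in the variables $z_1,\dots,z_D$ over a field. Suppose that $J$ has $m$ minimal generators, in which $z_j$ has exponent less than $t_j$. We use two standard facts [16, Chapters 1 and 5].

First, the irreducible components of $J$ correspond to the monomials outside $J+(z_1^{t_1},\dots,z_D^{t_D})$ which are maximal under divisibility. After adding $\mathbf 1$ to all exponent vectors, these are the maximal free vectors of $m$ points. Thus Theorem 1, with $M=m+D$, bounds the number of irreducible components in any number of variables.

Second, for $c\in\mathbf N^D$, let $K^c$ be the simplicial complex of the sets $T\subseteq\{1,\dots,D\}$ such that $z^{c-e_T}$ is a monomial of $J$, where $e_T=\sum_{j\in T}e_j$. The $i$-th Betti number of $J$ in multidegree $c$ is the dimension of the reduced homology group $\tilde H_{i-1}(K^c)$.

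**Theorem 4.** *Fix $D$ and an integer $k\ge1$. If $J$ has at most $t^k$ minimal generators, with all exponents less than $t$, then the sum of its Betti numbers is $O(t^{Dk/(k+1)})$. This order is attained when $k+1$ divides $D$.*

**Proof.** Suppose that $K^c$ has nonzero reduced homology. Then it is not a cone. So for every $i$ it has a face $T_i$, with $i\notin T_i$, such that $T_i\cup\{i\}$ is not a face. There are at most $2^{D^2}$ choices of $(T_1,\dots,T_D)$. Fix one.

For each minimal generator $z^a$, put the vector $a+e_{T_i}+e_i$ into $Q_i$, and let $Q$ be the concatenation of $Q_1,\dots,Q_D$. Since $T_i\cup\{i\}$ is not a face, no entry of $Q_i$ is strictly smaller than $c+\mathbf 1$ in all coordinates. Since $T_i$ is a face, some generator satisfies $a\le c-e_{T_i}$. It must have $a_i=c_i$, so it supplies a witness for $i$, and $c_i<t$. Thus $c+\mathbf 1$ is a corner of a system with $M/D\le t^k$.

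Theorem 1 with $b=(k+1)^2$ leaves $O(t^{Dk/(k+1)})$ possibilities for $c$. Each contributes at most $2^D$ to the sum of the Betti numbers.

For the lower bound, divide the variables into groups of $k+1$. Take as generators all the monomials of degree $s=\lfloor\varepsilon t\rfloor$ supported in a single group. For a small constant $\varepsilon>0$ and large $t$, there are at most $t^k$ generators. The ideal has $\binom{s-1+k}k^{D/(k+1)}$ irreducible components. Since the quotient is Artinian, this number is its last Betti number. ■

The bound of [3] in terms of the number of generators alone has order $m^{\lfloor D/2\rfloor}$. For $k=1$ and even $D$, Theorem 4 has the same order.

## 7 Conclusions

The results concern two questions.

A. *The effect of discretization on the number of patterns*

(i) In each range $t^{k-1}\le\mu\le t^k$, Theorem 2 gives the growth rate of the largest number of pure prime patterns, and of pure strong spanned patterns, uniformly in the number of attributes.

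(ii) The resolution is measured by the total number of cells. If every attribute must have at most $t$ values, our bounds match when $\log\mu/\log t$ is an integer. The exact exponent between these values remains open under that restriction.

(iii) The constants $C_k$ grow with $k$. The theorem is informative when $t$ is large in comparison with them, and it gives nothing new for binary data.

B. *The cost of generating patterns*

(iv) Both families can be generated in time close to their worst-case size, without first listing all the spanned patterns. The same time suffices to find a pure pattern of maximum coverage [10] in discretized data.

(v) This is a worst-case guarantee. It does not give the total polynomial time discussed in [1] for strong spanned patterns, which would imply such an algorithm for monotone dualization [9], [13].
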